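# The critical batch size of the mini-batch SIHT algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm takes a gradient step on $b$ of the $N$ samples and keeps the $s$ largest of the $n$ coordinates. Damadi and Shen proposed a lower bound on a fixed $b$ under which the function values should converge with probability one to an unspecified limit. We ask which fixed batch sizes make the algorithm converge to the *global* minimizer from every starting point. For noiseless Gaussian least squares and small constant steps, we find a sharp threshold: the number $\binom Nb$ of distinct mini-batches must exceed the dimension. If $\binom Nb^{1-\varepsilon}\ge n\ge N$, $b\le N^{1-\varepsilon}$ and $s\log n\le c_\varepsilon N\log N$, the iterates converge to the signal with probability one. If $\binom Nb^{1+\varepsilon}\le n$, some signals are never recovered. In particular, when $n=N^\alpha$ for a non-integer $\alpha>1$, the smallest batch size that works is exactly $\lceil\alpha\rceil$, even for $s$ proportional to $N$. Earlier recovery guarantees for this iteration require batches of order $s\log(n/s)$, which in that regime is more than the whole data set. The result describes the limit of the algorithm and gives no useful bound on its running time.

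## 1 Introduction

The object of this paper is the sparse least squares problem

$$
(\mathrm P):\qquad \min\ f(x):=\frac1{2N}\sum_{i=1}^N\big(\langle v_i,x\rangle-y_i\big)^2\quad\text{s.t. } x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\}.
$$

Here $v_1,\dots,v_N$ are the rows of a matrix $V$ with independent standard Gaussian entries, and $y=Vx^*$ for a signal $x^*\in C_s$. The data are drawn once. After that, the only randomness in Algorithm 1 is the choice of mini-batches.

> **Algorithm 1 (mini-batch SIHT).** Input: $X^0\in C_s$, a step size $\gamma>0$, a batch size $b$. For $t=0,1,\dots$:
>
> 1. Draw $B^t$ uniformly among the $b$-element subsets of $\{1,\dots,N\}$, independently of the past.
> 2. Set $X^{t+1}=H_s\big(X^t+\frac\gamma b\sum_{i\in B^t}(y_i-\langle v_i,X^t\rangle)v_i\big)$.

The hard thresholding operator $H_s$ keeps $s$ entries of largest magnitude and sets the others to zero. Ties are broken by any fixed rule. The case $b=N$ is the IHT algorithm of Blumensath and Davies (2009).

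Damadi and Shen (2022) study this algorithm with $b$ and $\gamma$ fixed. They state that $f(X^t)$ converges with probability one to a random variable $f^*$ once $b$ exceeds a bound determined by a growth constant. Least squares is their first example, but for (P) no finite growth constant exists (Remark 1). Their formulation suggests two questions. What is $f^*$? And what is the true lower bound on $b$?

We show that the true lower bound is about $\log n/\log(N/b)$ and does not involve $s$. Above it, and up to $b=N^{1-\varepsilon}$, the limit is $f^*=0$. The reason is that a coordinate enters the support only by beating its competitors in some mini-batch gradient. For convergence with probability one, it matters whether such a batch exists, however rarely it is drawn.

### Summary of Contributions

- We prove convergence of the iterates to $x^*$ with probability one, from every starting point and for every sufficiently small step, when $\binom Nb$ is slightly larger than $n$ on the logarithmic scale (Theorem 3). The sparsity level need not be enlarged.
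- The theorem needs only $N\gtrsim s\log n/\log N$ samples. For $n$ polynomial in $N$ this is $O(s)$, below the order $s\log(n/s)$ required by the restricted isometry property.
- We prove a matching lower bound on the batch size, valid for every order of the batches (Theorem 4).
- For $n=\lceil N^\alpha\rceil$ with $\alpha>1$ not an integer, we obtain the exact critical batch size $\lceil\alpha\rceil$ (Corollary 3).

## 2 Related work

The closest recovery guarantee is for the StoIHT algorithm of Nguyen, Needell and Woolf (2017), which uses the same update on fixed blocks of rows. Their contraction estimate needs the restricted smoothness constant of every block to be within a factor $4/3$ of the restricted convexity constant of $f$. For Gaussian rows this forces $b\gtrsim s\log(n/s)$.

The variance-reduced algorithms of Li et al. (2016) and Shen and Li (2018) compute full gradients periodically. The algorithm of Zhou, Yuan and Feng (2018), and its extension by de Vazelhes, Yuan and Gu (2025), use geometrically growing batches. Bergamaschi et al. (2024) prove almost sure convergence to stationary points for a modified algorithm whose gradient estimates become increasingly accurate. Jeong and Needell (2023) process single rows, but threshold only periodically and rely on the restricted isometry property. Most of these papers give explicit global rates, which we do not. None of them gives exact recovery for Algorithm 1 with bounded batches, or with $N=o(s\log(n/s))$, where basis pursuit also fails (Donoho and Tanner, 2009).

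In a different model, a one-neuron autoencoder, Ghosh et al. (2023) showed that mini-batches and the full batch select different limits.

Several of our tools are classical. Studying a Markov chain through the paths that its noise makes possible is standard (Meyn and Tweedie, 1993). Lemma 3 uses the extremal aiming rule of Krasovskii and Subbotin (1988). One-for-one exchanges of support elements appear in the algorithms of Beck and Eldar (2013). The lower bound uses a theorem of Aharoni, Duchet and Wajnryb (1984) on successive projections.

## 3 Definitions

For $E\subseteq[n]$, let $\mathbb R^E$ be the space of vectors supported in $E$, let $x_E$ be the projection of $x$ onto it, and let $\mathbf 1_E$ be the indicator vector of $E$. The matrix $V_E$ consists of the columns in $E$, and $V_{B,l}$ is column $l$ restricted to the rows in $B$. The letter $S$ always denotes a set of exactly $s$ coordinates, $B$ a set of $b$ rows, and $\sigma,\tau$ signs.

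A set $T$ with $1\le|T|\le s$ is fixed before $V$ is drawn, and $x^*$ has support $T$. Put

$$
\Sigma_B=\frac1b\sum_{i\in B}v_iv_i^\top,\qquad \Sigma=\frac1NV^\top V,\qquad \Gamma=\max_B\|\Sigma_B\|.
$$

The negative gradients are $g^B(x)=\Sigma_B(x^*-x)$ and $g(x)=\Sigma(x^*-x)$. One step of the algorithm maps $x$ to $x^+=H_s(x+\gamma g^B(x))$.

**Definition 1 (Recovery).** Given $V$, the batch size $b$ *recovers* $T$ if for every $x^*$ with support $T$ there is $\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$ and all $X^0\in C_s$, we have $X^t\to x^*$ with probability one.

**Definition 2 (Velocities and exchange batches).** For $z\in\mathbb R^S$, let $\mathcal V_S(z)$ be the convex hull of the vectors $g^B_S(z)$ over all $B$. For $j\ne k$, we call $B$ a *$(j,\sigma;k,\tau)$-batch at $z$* if

$$
\sigma g_j^B(z)>\max_{l\ne j}|g_l^B(z)|\qquad\text{and}\qquad \tau g_k^B(z)>0 .
$$

Such a batch makes $j$ the first candidate to enter the support while it pushes coordinate $k$ in a chosen direction.

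**Definition 3 (Trapped points).** Let $U=\{x\in C_s:\|x-x^*\|<\frac12\min_{j\in T}|x^*_j|\}$. Let $\ell_\gamma(x)\le\infty$ be the least number of steps in which some sequence of batches takes $x$ into $U$. A point $z$ is *trapped* if there are $\gamma_\nu\to0$ and $x^\nu\in C_s$ with

$$
x^\nu\to z\qquad\text{and}\qquad\gamma_\nu\,\ell_{\gamma_\nu}(x^\nu)\to\infty .
$$

We call this sequence a *witness* for $z$, and write $K$ for the set of trapped points.

**Claim 1.** *The set $K$ is closed and disjoint from $U$. If $O(1/\gamma_\nu)$ steps with any batches are applied to the terms of a witness, every limit point of the resulting sequence lies in $K$.*

Indeed, closedness follows by a diagonal argument, $U$ is open in $C_s$, and one step lowers $\ell_\gamma$ by at most one.

## 4 Results

Fix $\varepsilon\in(0,1)$. "With high probability" refers to $V$. It means with probability tending to one as $N\to\infty$, uniformly over the admissible $n,s,b,T$. We first establish which mini-batch gradients are available, then use them to show that no point is trapped, and finally derive the threshold. The proofs are in the Appendix.

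In Sections 4.1 and 4.2 we assume

$$
b\le N^{1-\varepsilon},\qquad N\le n\le\binom Nb^{1-\varepsilon},\qquad s\log n\le cN\log N, \tag{1}
$$

where $c=c(\varepsilon)>0$ is small enough.

### 4.1 Stochastic results for the family of mini-batches

Set

$$
M=\frac Nb,\quad \eta=\frac\varepsilon{20},\quad h=M^\eta,\quad p=\frac{h^8}M,\quad q=\Big\lceil\frac M{h^4}\Big\rceil,\quad m=b\lceil h^3\rceil ,
$$

and define $\lambda$ by $\mathbb P(Z\ge\lambda)=p$ for a standard Gaussian $Z$. Since $h\ge N^{\varepsilon\eta}$, it dominates every power of $\log N$. For large $N$, (1) gives

$$
s\le cN,\quad \log n\le b\log(3M),\quad q\log n=o(N),\quad q\ge h^{16},\quad qp\ge h^4,\quad N/q\ge bh^4/2. \tag{2}
$$

Fix a set $D\subseteq[n]\setminus T$ of $s+q$ auxiliary coordinates, independently of $V$. Call $S$ *tame* if $|S\setminus(T\cup D)|\le q$. Put $\kappa_S=\kappa_0:=10^{-4}$ if $S$ is tame and $\kappa_S=1/h$ otherwise. We take $N$ so large that $1/h\le\kappa_0$.

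Under (1), $V/\sqrt N$ can be far from an isometry on a general support. The first lemma gives a weaker property that holds on all supports.

**Lemma 1.** *With high probability, the following hold for every $S$, with $E=S\cup T$.*

*(a) $\|V_E\|^2\le N\log N$. If $S$ is tame, then $\|\Sigma_{EE}-\mathrm{Id}\|\le\kappa_0/10$.*

*(b) For all unit vectors $e,u\in\mathbb R^E$ and all $a\in\mathbb R$,*

$$
\frac1N\sum_{i=1}^N\big|\langle v_i,e\rangle\langle v_i,u\rangle-a\big|\ge2\kappa_S .
$$

Taking $u=e$ and $a=0$ gives

$$
e^\top\Sigma e\ge(2/h)\|e\|^2\qquad\text{for all }e\in\mathbb R^{S\cup T}. \tag{3}
$$

Part (b) also shows that the mini-batch gradients surround the full gradient.

**Corollary 1.** *On the event of Lemma 1, for every $z\in\mathbb R^S$, the set $\mathcal V_S(z)$ contains the ball in $\mathbb R^S$ with center $g_S(z)$ and radius $\kappa_S\|x^*-z\|$.*

The next lemma is where the sharp comparison of $n$ with $\binom Nb$ is used.

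**Lemma 2.** *With high probability, for every $j$, every set of $m$ rows on which $|V_{ij}|\ge\lambda$ contains a batch $B$ such that $\|V_{B,l}\|_1<b\lambda/(1+\eta)$ for all $l\ne j$.*

Together the two lemmas produce exchange batches, uniformly over the current point.

**Theorem 1.** *With high probability, the following hold for every $x^*$ with support $T$.*

*(a) Let $z\in\mathbb R^S$, $z\ne x^*$, $k\in S$ and $\tau g_k(z)\ge-\kappa_S\|x^*-z\|$. Every $J\subseteq[n]\setminus\{k\}$ with $|J|\ge q$ contains an index $j$ such that, for each sign $\sigma$, there is a $(j,\sigma;k,\tau)$-batch at $z$.*

*(b) For every $I\subsetneq T$, $k\in D$ and $\tau$, there are $j\in T\setminus I$ and a $(j,\operatorname{sign}x_j^*;k,\tau)$-batch at $x_I^*$.*

### 4.2 Steering results for the Hard Thresholding operator

This subsection is deterministic. We fix a matrix $V$ with the properties above and a signal $x^*$. The next two lemmas give two ways of passing from one trapped point to another. The first keeps the support.

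**Lemma 3.** *Let $z:[0,\Theta]\to\mathbb R^S$ be a $C^2$ curve with $z(0)\in K$. Suppose that $z(\theta)$ has support $S$ and $\dot z(\theta)\in\mathcal V_S(z(\theta))$ for all $\theta<\Theta$. Then the whole curve lies in $K$.*

The second changes the support.

**Lemma 4.** *Let $z\in K$ have a witness contained in $\mathbb R^S$. Let $k\in S$ with $z_k=0$, let $j\notin S$, and suppose there is a $(j,\sigma;k,\tau)$-batch at $z$.*

*(a) Every neighborhood of $z$ contains some $x'\in K$ with $\sigma x'_j>0$ or $\tau x'_k>0$.*

*(b) If $z$ is a limit of points $x\in K$ with support $S$ and $\tau x_k<0$, then every neighborhood of $z$ contains some $x'\in K$ with $\sigma x'_j>0$.*

Suppose that in (b) the support of $z$ is $S\setminus\{k\}$. Then a sufficiently close $x'$ has support $(S\setminus\{k\})\cup\{j\}$, and the signs on $S\setminus\{k\}$ are unchanged. We call this *exchanging $k$ for $j$*. Part (a) provides a point from which exchanges can start.

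**Corollary 2.** *If $K\neq\emptyset$, then $K$ contains a point with exactly $s$ nonzero entries.*

The *misplaced* coordinates of $x$ are

$$
Q(x)=\{l\in\operatorname{supp}x\setminus D:\ x_lx_l^*\le0\}.
$$

Among the trapped points with exactly $s$ nonzero entries, let $K^\bullet$ be the set of those minimizing $|Q(x)|$.

**Lemma 5.** *If $K\ne\emptyset$, then $\inf_{x\in K^\bullet}\|g_{\operatorname{supp}x}(x)\|=0$.*

Where the gradient on the support is small, Corollary 1 permits motion in every direction. This lets us replace a misplaced coordinate by an auxiliary one.

**Lemma 6.** *If $K\ne\emptyset$, the points of $K^\bullet$ have no misplaced coordinates.*

Replacing auxiliary coordinates by true ones then leads into $U$, which contains no trapped point.

**Theorem 2.** $K=\emptyset$.

### 4.3 The threshold on the batch size

Theorem 2, combined with recurrence of the iterates, gives the convergence theorem.

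**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, under (1), the batch size $b$ recovers $T$ with high probability. In particular $f(X^t)\to0$. Moreover, for $\gamma\le\gamma_0$, with probability one $\limsup_t\|X^t-x^*\|^{1/t}<1$.*

For the converse, we show that with too few batches a given coordinate is always beaten.

**Lemma 7.** *Let $b\le N^{1-\varepsilon}$, $|T|\le n/2$, and $n\ge d\binom Nb^{1+\varepsilon}$ for some $d\ge1$. Fix $j\in T$. With high probability, for every $B$ and every nonzero $w\in\mathbb R^B$, at least $2d$ indices $l\notin T$ satisfy $|\langle V_{B,l},w\rangle|>|\langle V_{B,j},w\rangle|$.*

**Theorem 4.** *Let $b\le N^{1-\varepsilon}$ and $|T|=s\le n/2$, and fix $j\in T$. The following hold with high probability.*

*(a) If $n\ge\binom Nb^{1+\varepsilon}$, there are $x^*$ with support $T$ and $X^0\in C_s$ such that $X^t_j=0$ for all $t$, all $\gamma\le1/\Gamma$ and all sequences of batches. Hence $b$ does not recover $T$.*

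*(b) If $n\ge s\binom Nb^{1+\varepsilon}$, then $X^0_j=0$ implies $X^t_j=0$ for all $t$. This holds for all responses $y$, all step sizes and all sequences of batches.*

For fixed $b$ we have $\binom Nb=N^{b-o(1)}$. Theorems 3 and 4(a), with $\varepsilon$ small in terms of $\alpha$, therefore give an exact answer.

**Corollary 3.** *Let $\alpha>1$ be a non-integer and $n=\lceil N^\alpha\rceil$. There is $c_\alpha>0$ such that, whenever $|T|=s\le c_\alpha N$, with high probability the smallest batch size that recovers $T$ is $\lceil\alpha\rceil$.*

**Remark 1.** Some upper restriction on $b$ is necessary. Let $s<N$ and take $S$ disjoint from $T$. For a given $x^*$, the least squares fit on $S$ almost surely has $s$ nonzero entries and a nonzero residual. It is a fixed point of IHT for all small $\gamma$, so $b=N$ does not recover $T$.

At the same point $\nabla_Sf=0$, while the individual losses $f^{(i)}$ do not all have zero gradient on $S$. Thus the growth condition $\sum_i\|\nabla_Sf^{(i)}\|^2\le C\|\nabla_Sf\|^2$ of Damadi and Shen fails for every $C$.

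## 5 Conclusion

For noiseless Gaussian least squares, the smallest fixed batch size giving global convergence of SIHT is determined by $\binom Nb\approx n$. For example, when $n=N^{3/2}$, batches of size two recover signals of sparsity proportional to $N$, while batches of size one and the full batch do not.

The step bound $\gamma_0$ comes from compactness and depends on $V$ and $x^*$. The proof waits for rare sequences of batches, so it does not make SIHT an efficient algorithm at these sample sizes. We leave open the time needed to reach $U$ and the range $N^{1-o(1)}\le b<N$.

## Appendix: Proofs

We use the following standard facts.

- **(F1)** For $d\le N$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+w$ of $\sqrt N$, except with probability $2\exp(-w^2/2)$. A standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+w$, except with probability $\exp(-w^2/2)$.
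- **(F2)** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.
- **(F3)** For $\delta\le1$, every subset of the unit sphere of $\mathbb R^d$ contains a $\delta$-net of itself with at most $(3/\delta)^d$ points.
- **(F4)** (Harris's inequality.) Two increasing events of independent real random variables are nonnegatively correlated.

### A.1 Proof of Lemma 1

(a) There are at most $n^s$ sets $E=S\cup T$, each of size at most $2s$. By (F1) with $w^2=4s\log n$, with high probability they all satisfy

$$
\|V_E\|\le2\sqrt N+2\sqrt{cN\log N}\le\sqrt{N\log N}.
$$

If $S$ is tame, $E$ lies in one of at most $n^q$ sets $T\cup D\cup Q$ with $|Q|=q$. These sets have size at most $2s+2q\le3cN$. By (F1) with $w^2=4q\log n=o(N)$, the singular values of their column submatrices, divided by $\sqrt N$, lie within $\sqrt{3c}+o(1)$ of $1$. This suffices for small $c$.

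(b) Fix a set $E$ of size at most $d$, a number $L\ge2$, and $0<\kappa\le\kappa_0$. Suppose that $\|V_E\|^2\le LN$ and that the average in (b) is below $2\kappa$ for some $e,u,a$. By the Cauchy–Schwarz inequality, $|a|\le2L$.

Move $e$ and $u$ to a $(\kappa/L)$-net of the sphere, and move $a$ by at most $\kappa$ to a fixed grid of at most $3L/\kappa$ points. Each of the three moves changes the average by at most $\kappa$. The new average is below $5\kappa$, so at least half of its terms are at most $10\kappa$.

For fixed $e,u$ with $\rho=\langle e,u\rangle$, the product $\langle v_i,e\rangle\langle v_i,u\rangle$ has the law of $\frac{1+\rho}2Z_1^2-\frac{1-\rho}2Z_2^2$, with $Z_1,Z_2$ independent standard Gaussians. One of the coefficients has magnitude at least $1/2$. Conditioning on the other variable shows that the product lies in a given interval of length $20\kappa$ with probability at most $\sqrt{40\kappa}$. Hence the supposed event has probability at most

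$$
(3L/\kappa)^{2d+1}\,2^N(40\kappa)^{N/4}=(3L/\kappa)^{2d+1}(640\kappa)^{N/4}.
$$

For general $S$, take $L=\log N$, $\kappa=1/h$ and $d=2s$. The union bound is at most $N^{6cN-\varepsilon\eta N/5}$. For the sets $T\cup D\cup Q$, take $L=2$ and $\kappa=\kappa_0$. The union bound is at most $n^q(6\cdot10^4)^{6cN+1}(0.064)^{N/4}$. Both tend to zero for small $c$. ∎

### A.2 Proof of Corollary 1

The case $z=x^*$ is trivial, so by scaling let $e=x^*-z$ be a unit vector. By separation of convex sets, it suffices to find, for each unit $u\in\mathbb R^S$, a batch with $\langle g^B(z)-g(z),u\rangle\ge\kappa_S$.

Put $d_i=\langle v_i,e\rangle\langle v_i,u\rangle-\langle g(z),u\rangle$. These numbers sum to zero. By Lemma 1(b), their positive parts and their negative parts each sum to at least $N\kappa_S$. Let $B$ index the $b$ largest $d_i$.

If at least $b$ of the $d_i$ are positive, the average over $B$ is at least the average of the positive ones, hence at least $\kappa_S$. Otherwise the $N-b$ remaining numbers are the smallest of the nonpositive ones, so their average is at most $-\kappa_S$. Then $\sum_{i\in B}d_i\ge(N-b)\kappa_S\ge b\kappa_S$. ∎

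### A.3 Proof of Lemma 2

We have $\lambda^2/2=(1-8\eta-o(1))\log M$. Fix $j$, and call $B$ bad if $\|V_{B,l}\|_1\ge b\lambda/(1+\eta)$ for some $l\ne j$. A union bound over $l$ and over sign vectors shows that a fixed $B$ is bad with probability at most

$$
\beta=n2^b\exp\Big(-\frac{b\lambda^2}{2(1+\eta)^2}\Big).
$$

Since $n\le(3M)^{(1-\varepsilon)b}$ and $(1-8\eta)/(1+\eta)^2\ge1-10\eta$, we have $\beta^{1/b}\le M^{10\eta-\varepsilon+o(1)}$.

Split each set of $m$ rows into $m/b$ batches in a fixed way. These batches are bad independently of each other and of column $j$. As $\binom Nm(2p)^m\le(6Np/m)^m\le(6h^5)^m$, the lemma fails with probability at most

$$
n\binom Nm(2p)^m\beta^{m/b}\le n\,M^{(15\eta-\varepsilon+o(1))m}=n\,M^{-(\varepsilon/4-o(1))m}.
$$

This tends to zero because $n\le(3M)^b$ and $m\ge bh^3$. ∎

### A.4 Proof of Theorem 1

We work on the events of Lemmas 1 and 2. At the point $z$ under consideration, scale $e=x^*-z$ to unit length and put $r=Ve$. Then $\|r\|^2\le N\log N$. Divide $[1/N,N]$ into $O(\log N)$ intervals, called *bands*, whose endpoints have ratio at most $1+\eta$.

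For $j\ne k$, a $(j,\sigma;k,\tau)$-batch exists as soon as there are $m$ rows with all $|r_i|$ in one band and

$$
\sigma\operatorname{sign}(r_i)V_{ij}\ge\lambda,\qquad\tau r_iV_{ik}>0. \tag{4}
$$

Indeed, let $\rho$ be the left endpoint of the band, and let $B$ be the batch that Lemma 2 finds among these rows. Then $\sigma g^B_j\ge\rho\lambda>|g^B_l|$ for all $l\ne j$, and $\tau g_k^B>0$.

**(a)** We need two more events. First, apply (F1) with $w^2=4(|R|\log N+\log n)$ and a union bound. With high probability, for all sets of rows $R$ and all $k$,

$$
\sum_{i\in R}V_{ik}^2\le10(|R|\log N+\log n). \tag{5}
$$

Second, let $\xi\in\{0,\pm1\}^N$ have at least $N/h^3$ nonzero entries. Call column $j$ *deficient for $\xi$* if, for some $\sigma$, fewer than $m$ rows satisfy $\sigma\xi_iV_{ij}\ge\lambda$. Each of these two counts is binomial with mean at least $Np/h^3=bh^5\ge2m$. By (F2), (2) and independence of the columns, the probability that some $\xi$ has $q$ deficient columns is at most

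$$
3^N(2n)^q\exp\big(-qNp/(8h^3)\big)\le3^N\exp\big(o(N)-Nh/8\big)\to0 .
$$

Now let $z,k,\tau$ be as in (a), and put $a_i=\tau r_iV_{ik}$. The average of $|a_i|$ is at least $2\kappa_S$ by Lemma 1(b). The average of $a_i$ is at least $-\kappa_S$ by hypothesis. Thus $\sum_i\max(a_i,0)\ge N/(2h)$.

Rows with $|r_i|<1/N$ contribute at most $\sqrt{\log N}$ to this sum. So the set $R=\{i:a_i>0,\ |r_i|\ge1/N\}$ satisfies $\sum_{i\in R}a_i\ge N/(3h)$. The Cauchy–Schwarz inequality gives

$$
\sum_{i\in R}V_{ik}^2\ge\frac N{9h^2\log N}.
$$

Since $\log n\le Nh^{-20}\log(3N)$, inequality (5) yields $|R|\ge N/(100h^2\log^2N)$. Hence at least $N/h^3$ rows of $R$ have $|r_i|$ in one band.

Let $\xi_i=\operatorname{sign}r_i$ on these rows and $\xi_i=0$ elsewhere. As $|J|\ge q$, some $j\in J$ is not deficient for $\xi$. For this $j$ and either $\sigma$, there are $m$ rows in the band that satisfy (4).

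**(b)** Put $J=T\setminus I$, so that $e$ is supported on $J$.

Suppose first that $|J|\ge q$. Choose $S$ with $I\cup\{k\}\subseteq S\subseteq T\cup D$. This set is tame and $e_k=0$, so $|g_k(x_I^*)|\le\kappa_0/10$ by Lemma 1(a). Part (a) applies.

For $|J|<q$ we need one more event. Fix a nonempty $J\subseteq T$ with $|J|<q$, signs $(\sigma_j)_{j\in J}$, a unit vector $e'\in\mathbb R^J$ with $\sigma_je'_j\ge0$ for all $j\in J$, an index $k\in D$, and $\tau$. Call row $i$ *useful* if

$$
\max_{j\in J}\sigma_jV_{ij}\ge\lambda,\qquad\langle v_i,e'\rangle\ge1,\qquad\tau V_{ik}>0 .
$$

Since $p\ge1/q$, these events have probabilities at least $|J|/(2q)$, $1/7$ and $1/2$. The first two are increasing in $(\sigma_jV_{ij})_{j\in J}$, and the third is independent of them. By (F4), a row is useful with probability at least $|J|/(30q)$. By (F2), there are at least $N|J|/(60q)$ useful rows, except with probability $\exp(-N|J|/(240q))$.

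Let $e'$ range over a $(1/N)$-net of the unit vectors in each orthant. For $|J|=d$ there are at most $N^{5d}$ choices of all the data. Since $N/q\ge h^4/2$, with high probability the bound on useful rows holds for all choices.

Finally, take $\sigma_j=\operatorname{sign}x_j^*$ and a net point $e'$ within $1/N$ of $e$. By Lemma 1(a), useful rows have $r_i\ge1/2$. At least $N/(60q)\ge bh^4/120$ of them satisfy $\sigma_jV_{ij}\ge\lambda$ for the same $j$. At least $m$ of those lie in one band, and they satisfy (4). ∎

### A.5 Proof of Lemma 3

Fix $\Theta'<\Theta$. On $[0,\Theta']$ the entries of the curve in $S$ are bounded away from zero. Start the iteration at a term $x^0$ of a witness for $z(0)$, with its step size $\gamma$, and put $d^t=x^t-z(t\gamma)$. Since $\dot z(t\gamma)\in\mathcal V_S(z(t\gamma))$, we can choose at step $t$ a batch with

$$
\big\langle d^t,\ g^B_S(z(t\gamma))-\dot z(t\gamma)\big\rangle\le0 .
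$$

While $\|d^t\|$ and $\gamma$ are below a fixed small constant, $x^t$ has support $S$ and thresholding keeps exactly $S$. Then

$$
d^{t+1}=d^t+\gamma\big(g_S^B(z(t\gamma))-\dot z(t\gamma)\big)+O(\gamma\|d^t\|+\gamma^2).
$$

Hence $\|d^{t+1}\|^2\le(1+C\gamma)\|d^t\|^2+C\gamma^2$, with $C$ independent of $\gamma$ and $t$. By induction, $\|d^t\|^2\le C'(\|d^0\|^2+\gamma)$ for $t\le\Theta'/\gamma$. For late terms of the witness, this bound also maintains the smallness assumption.

The endpoints therefore converge to $z(\Theta')$, which lies in $K$ by Claim 1. Since $K$ is closed, $z(\Theta)\in K$ as well. ∎

### A.6 Proof of Lemma 4

Let $B$ be the given batch. There are $a>0$ and a ball $W$ around $z$ on which $\sigma g^B_j>\max_{l\ne j}|g_l^B|$ and $\tau g_k^B\ge a$. In particular $\sigma g_j^B\ge a$ on $W$. Consider one step with $B$ from $x\in W\cap C_s$, and put $w=x+\gamma g^B(x)$.

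1. Since $\|H_s(w)-w\|\le\|x-w\|$, the step has length at most $2\gamma\|g^B(x)\|$.
2. If $\sigma x_j>0$, then $|w_j|>|w_l|$ for every $l\notin\operatorname{supp}x$. So $j$ is kept, and $\sigma x_j$ grows by at least $a\gamma$.
3. If $x_j=0$ and $j$ is kept, then $\sigma x_j^+>0$.
4. If $x_j=0$ and $j$ is not kept, each of the $s$ kept entries satisfies $|w_l|\ge\gamma|g_j^B|>\gamma|g^B_l|$. Hence $x_l=w_l-\gamma g_l^B$ is nonzero and has the sign of $w_l$. So $x$ has $s$ nonzero entries, and $x^+$ has the same support and signs.

Fix a small $\theta>0$ and put $t_\nu=\lceil\theta/\gamma_\nu\rceil$. Apply $2t_\nu$ steps with $B$ to the witness term $x^\nu\in\mathbb R^S$. By item 1, for large $\nu$ all iterates stay in $W$ and within $O(\theta)$ of $z$. There are two cases.

- Coordinate $j$ enters during the first $t_\nu$ steps. By items 2 and 3, $\sigma x_j\ge a\theta$ after $2t_\nu$ steps.
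- It does not. By item 4, the support is $S$ and no sign changes during these $t_\nu$ steps. After them, $\tau x_k\ge a\theta-|x_k^\nu|\ge a\theta/2$. Since signs did not change, this case requires $\tau x^\nu_k>0$.

One case occurs for infinitely many $\nu$. Taking a limit point and applying Claim 1 proves (a), as $\theta$ is arbitrarily small.

For (b), note that a witness for a point with support $S$ eventually has the same support and signs as that point. A diagonal argument therefore gives a witness for $z$ with support $S$ and $\tau x_k^\nu<0$. For this witness the second case is impossible. ∎

### A.7 Proof of Corollary 2

Let $z\in K$ have a support of maximal size, and suppose this size is less than $s$. After passing to a subsequence, a witness for $z$ lies in one subspace $\mathbb R^S$. Choose $k\in S$ with $z_k=0$, and $\tau$ with $\tau g_k(z)\ge0$. Theorem 1(a) with $J=D\setminus S$ and Lemma 4(a) give points of $K$ near $z$ with a larger support. This is a contradiction. ∎

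### A.8 Proof of Lemma 5

Suppose the infimum equals $2a>0$. By (3), the sublevel sets of $f$ on $C_s$ are bounded. So there is a limit $\bar x$ of points of $K^\bullet$ with $f(\bar x)=\inf_{K^\bullet}f$. As $\bar x\in K$, we have $\bar x\ne x^*$.

Choose $u\in\mathbb R^n$ with no zero entry, and an open ball $W$ of some radius $2\rho$ around $\bar x$, such that

$$
\|u-g(x)\|<\min\{a,\ \|x^*-x\|/h\}\qquad\text{for all }x\in W. \tag{6}
$$

From a point of $K^\bullet\cap W$ with support $S$, move with velocity $u_S$. By (6), Corollary 1 and Lemma 3, the path stays in $K^\bullet$ as long as it remains in $W$ and no coordinate vanishes. Along it,

$$
\frac{df}{d\theta}=-\langle g_S,u_S\rangle\le-\|g_S\|(\|g_S\|-a)\le-2a^2 .
$$

Because (6) is strict, all velocities close to $u_S$ are also allowed for a short time. By an arbitrarily short preliminary move, we may therefore make the ratios $x_l/u_l$, $l\in S$, distinct. Then only one coordinate can vanish at a time.

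Suppose coordinate $k$ vanishes at $z\in W$, and put $\tau=\operatorname{sign}u_k$. By (6), $\tau g_k(z)\ge-\|x^*-z\|/h$. By Theorem 1(a) and Lemma 4(b), we can exchange $k$ for some $j\in D\setminus S$ with sign $\sigma=\operatorname{sign}u_j$. The new point is arbitrarily close to $z$ and has no new misplaced coordinate, so it lies in $K^\bullet$. We repeat the construction from there.

Each exchange lowers the number of indices with $x_lu_l<0$, so there are at most $s$ exchanges. Continue until the moves with velocities $u_S$ have lasted for total time $\Theta=\rho/\|u\|$, making a last exchange if a coordinate vanishes at that moment.

If we start close enough to $\bar x$ and make the preliminary moves and exchanges small enough, the whole path stays in $W$. It ends at a point of $K^\bullet$ where $f\le f(\bar x)-a^2\Theta$. This contradicts the choice of $\bar x$. ∎

### A.9 Proof of Lemma 6

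Suppose the points of $K^\bullet$ have misplaced coordinates. The set $K$ is bounded away from $x^*$. By Lemma 5 there is therefore $x\in K^\bullet$, with support $S$ and error $e=x^*-x$, such that $\|g_S(x)\|\le\|e\|/(10h)$.

Every $l\in Q(x)$ satisfies $|x_l|\le|e_l|$. Let $k\in Q(x)$ minimize $|x_k|$, and apply Lemma 1(a) in two cases.

- If $S$ is tame, then $|x_k|\le|g_k(x)|+\kappa_0\|e\|/10\le\kappa_0\|e\|/5$, and $\|\Sigma_{SS}\|\le2$.
- If $S$ is not tame, then $|Q(x)|>q\ge h^{16}$. So $|x_k|\le h^{-8}\|e\|$, and $\|\Sigma_{SS}\|\le\log N$.

In both cases $|x_k|\le\|e\|/4$ and $\|\Sigma_{SS}\|\,|x_k|\le\frac25\kappa_S\|e\|$. Every point $z$ of the segment from $x$ to $x_{S\setminus\{k\}}$ therefore satisfies

$$
\|g_S(z)\|\le\tfrac12\kappa_S\|e\|,\qquad\|x^*-z\|\ge\tfrac34\|e\| .
$$

By Corollary 1, $\mathcal V_S(z)$ contains the ball of radius $\kappa_S\|e\|/4$ around zero. Traversing the segment slowly, we see from Lemma 3 that it lies in $K$.

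At its endpoint, Theorem 1(a) applies with $\tau=-\operatorname{sign}x_k$ and $J=D\setminus S$. Lemma 4(b) exchanges $k$ for an element of $D$. This lowers $|Q|$, contrary to the definition of $K^\bullet$. ∎

### A.10 Proof of Theorem 2

Suppose $K\ne\emptyset$. Choose $x\in K^\bullet$ whose support $S$ has the largest intersection $I=S\cap T$. By Lemma 6, $S\subseteq T\cup D$, so $S$ is tame, and $x$ has the signs of $x^*$ on $I$.

The curve $z(\theta)=x_I^*+\exp(-\theta)(x-x_I^*)$, $\theta\ge0$, has the support and signs of $x$. Its velocity is $(x^*-z)_S$, which by Lemma 1(a) is within $\kappa_0\|x^*-z\|/10$ of $g_S(z)$. By Corollary 1 and Lemma 3, the curve lies in $K$, and so does its limit $x_I^*$.

Since $x^*\notin K$, we have $I\ne T$. Hence $|I|<s$, and there is $k\in S\setminus I\subseteq D$. Put $\tau=-\operatorname{sign}x_k$. Theorem 1(b) gives $j\in T\setminus I$ and a $(j,\operatorname{sign}x_j^*;k,\tau)$-batch at $x_I^*$. The batch keeps this property on a small ball $W\subseteq\mathbb R^S$ around $x_I^*$.

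Since $(x^*-x_I^*)_S=0$, we also have $\|g_S(x_I^*)\|\le\kappa_0\|x^*-x_I^*\|/10$. By Corollary 1, after shrinking $W$, the sets $\mathcal V_S(z)$ for $z\in W$ contain a common ball around zero.

Follow the curve into $W$, and then move coordinate $k$ to zero. This segment stays in $W$ and, by Lemma 3, in $K$. Lemma 4(b) exchanges $k$ for $j$ with the sign of $x_j^*$. The result is a point of $K^\bullet$ whose support meets $T$ in $I\cup\{j\}$. This contradicts the choice of $x$. ∎

### A.11 Proof of Theorem 3

Fix $V$ as in Section 4.2, and let $\gamma\le\min\{1,1/\Gamma\}$. Then for all $w$ and $B$,

$$
\|(\mathrm{Id}-\gamma\Sigma_B)w\|^2\le\|w\|^2-\gamma\, w^\top\Sigma_Bw. \tag{7}
$$

*Recurrence.* Thresholding does not increase the norm. By (7), (3) and $\mathbb E\,\Sigma_B=\Sigma$,

$$
\mathbb E\|x^+\|^2\le\|x\|^2-\gamma\Big(\tfrac2h\|x\|^2-2\Gamma\|x\|\|x^*\|-\Gamma\|x^*\|^2\Big).
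$$

So there is $R$, independent of $\gamma$, such that $\mathbb E\|x^+\|^2\le\|x\|^2-\gamma$ whenever $\|x\|>R$. By optional stopping, the ball of radius $R$ is reached from any point in finite expected time. It is therefore visited infinitely often with probability one.

*Entrance into $U$.* There are $0<\gamma_0\le\min\{1,1/\Gamma\}$ and $\Theta<\infty$ such that $\gamma\ell_\gamma(x)\le\Theta$ for all $\gamma\le\gamma_0$ and all $x\in C_s$ with $\|x\|\le R$. Otherwise a convergent subsequence of counterexamples would be a witness, contrary to Theorem 2.

At each visit to the ball, the conditional probability of entering $U$ is thus at least $\binom Nb^{-\Theta/\gamma}$. By Lévy's zero–one law, $U$ is entered with probability one.

*Convergence in $U$.* Let $x\in U$ and $w=x+\gamma g^B(x)$. By (7), $\|w-x^*\|\le\|x-x^*\|$. Every entry of $w$ in $T$ is then larger in magnitude than every entry outside $T$. So thresholding only removes entries outside $T$, and $\|x^+-x^*\|\le\|w-x^*\|$. Hence $x^+\in U$, and by (7) and (3),

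$$
\mathbb E\|x^+-x^*\|^2\le(1-2\gamma/h)\|x-x^*\|^2 .
$$

Counting time from the entrance into $U$, the process $(1-2\gamma/h)^{-t}\|X^t-x^*\|^2$ is a nonnegative supermartingale. It is bounded with probability one, which proves the theorem. ∎

### A.12 Proof of Lemma 7

Put $\Lambda=\log\binom Nb$. Then $\Lambda\ge\varepsilon b\log N$, so $b=o(\Lambda)$. Let

$$
\lambda_1=\sqrt{(2+\varepsilon/2)\Lambda},\qquad\lambda_2=\sqrt{(2+\varepsilon)\Lambda},
$$

and fix $\delta=\delta(\varepsilon)>0$ with $(1-\delta)\lambda_2>(1+\delta)\lambda_1$. By (F1), $\max_B\|V_{B,j}\|\le\lambda_1+\sqrt b$, except with probability $\exp(-\varepsilon\Lambda/4)$.

Fix $B$ and a point $w_0$ of a $\delta$-net of the unit sphere of $\mathbb R^B$. Count the indices $l\notin T$ for which $\langle V_{B,l},w_0\rangle\ge\lambda_2$ and the component of $V_{B,l}$ orthogonal to $w_0$ has norm at most $2\sqrt b$. Each $l$ is counted independently, with probability at least

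$$
\tfrac34\mathbb P(Z\ge\lambda_2)=\exp\big(-(1+\varepsilon/2+o(1))\Lambda\big).
$$

The mean count is at least $d\exp(\varepsilon\Lambda/3)\ge4d$. By (F2), the count is below $2d$ with probability at most $\exp(-\exp(\varepsilon\Lambda/3)/8)$. A union bound over the at most $\exp(\Lambda)(3/\delta)^b$ pairs $(B,w_0)$ still tends to zero.

If a unit vector $w$ is within $\delta$ of $w_0$, every counted $l$ satisfies

$$
\langle V_{B,l},w\rangle\ge(1-\delta)\lambda_2-2\sqrt b>\lambda_1+\sqrt b\ge|\langle V_{B,j},w\rangle|. \qquad∎
$$

### A.13 Proof of Theorem 4

The increment of coordinate $l$ before thresholding is $\frac\gamma b\langle V_{B,l},w\rangle$, where $w$ is the residual on the batch. If $w=0$, coordinate $j$ cannot become nonzero. So we need only consider steps with $w\ne0$.

**(b)** By Lemma 7 with $d=s$, at least $2s$ coordinates have a larger increment in magnitude than $j$. At least $s$ of them lie outside the current support. Thus, if $x_j=0$, coordinate $j$ is not kept.

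**(a)** We use the following theorem of Aharoni, Duchet and Wajnryb (1984); see also Bauschke and Tung (2025, Fact 1.1).

> Given finitely many affine hyperplanes in $\mathbb R^n$, every sequence obtained from a point by successive orthogonal projections onto them is bounded.

It follows that the set of all points obtainable from $0$ by finitely many such projections is bounded. Indeed, any finite composition $F$ of projections satisfies $\|F(x)\|\ge\|F(0)\|-\|x\|$. If the values $F(0)$ were unbounded, we could concatenate such compositions into one unbounded sequence. Let $\mathcal O$ be the convex hull of this set. It lies in a ball of some radius $C\ge1$ around $0$. Since each projection $\Pi$ is affine, $\mathcal O$ is invariant under $(1-a)\mathrm{Id}+a\Pi$ for $0\le a\le1$.

Apply this to two families of hyperplanes together:

- the coordinate hyperplanes;
- the hyperplanes $\{\zeta:\langle u,\zeta-\mathbf 1_{\{j\}}\rangle=0\}$, where $u$ ranges over an orthonormal eigenbasis of each $\Sigma_B$.

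Put $I=T\setminus\{j\}$, fix $0<\delta<1/(2C)$, and take

$$
x^*=\mathbf 1_I+\delta\mathbf 1_{\{j\}},\qquad X^0=\mathbf 1_I .
$$

In the variable $\zeta=(x-\mathbf 1_I)/\delta$, the iteration starts at $0$, and a gradient step is $\zeta\mapsto\zeta-\gamma\Sigma_B(\zeta-\mathbf 1_{\{j\}})$. For $\gamma\le1/\Gamma$ this is a composition of maps $(1-a)\mathrm{Id}+a\Pi$ with $0\le a\le1$, one for each eigenvector of $\Sigma_B$. So it preserves $\mathcal O$.

If $\zeta\in\mathcal O$, the entries of $\mathbf 1_I+\delta\zeta$ exceed $1/2$ on $I$ and have magnitude below $1/2$ elsewhere. Thresholding then keeps $I$ and acts on $\zeta$ by projections onto coordinate hyperplanes, so it also preserves $\mathcal O$. By induction, $I$ is kept at every step. This leaves one place in the support for all other coordinates.

Suppose $x_j=0$. By Lemma 7 with $d=1$, two coordinates outside $T$ have a larger increment in magnitude than $j$. At least one of them is currently zero, so it beats $j$ for the remaining place. Hence $X_j^t=0$ for all $t$. ∎
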